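# A Short Proof of the Complexity of Nested Circumscription and Nested Abnormality Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadoli, Eiter and Gottlob showed that reasoning with propositional nested circumscription, and with Lifschitz's nested abnormality theories (NATs), is PSPACE-complete. They also determined the complexity for each fixed nesting depth. We give a shorter proof of this classification. All lower bounds come from one formula, which is circumscribed repeatedly so that each step removes the losing positions of one round of a game. One short induction verifies it, with no cases for odd and even depth and no embedding of NATs into nested circumscription. The construction also shows that Horn NATs with fixed letters are PSPACE-complete, which corrects a separate claim in the arXiv version of their paper.

## 1 Introduction

Circumscription [9] selects those models of a theory in which certain atoms are minimal. Lifschitz's nested abnormality theories [8] apply this selection hierarchically. Cadoli, Eiter and Gottlob [2] introduced the related language $\mathcal L_{\rm CIRC}$, which mixes circumscription freely with Boolean connectives. Their main result classifies reasoning in the propositional versions of both formalisms. It comprises Theorems 3.1, 3.2, 4.9 and 4.11 and Corollaries 3.3 and 4.10 of [2].

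**Main Theorem.** *Model checking, inference and satisfiability are PSPACE-complete, both for $\mathcal L_{\rm CIRC}$ and for NATs. If the nesting depth is at most a constant $k\ge0$, they are complete for the following classes. Inference is hard already when the query is a literal.*

| | model checking | inference | satisfiability |
|---|---|---|---|
| $\mathcal L_{\rm CIRC}$ | for $k\ge1$: $\Theta^P_{k+1}$, and $\Pi^P_k$ for a circumscriptive atom | $\Pi^P_{k+1}$ | $\Sigma^P_{k+1}$ |
| NATs | $\Sigma^P_{k+2}$ | $\Pi^P_{k+2}$ | $\Sigma^P_{k+2}$ |

The proof in [2] simulates quantifiers by minimizing and maximizing one letter in turn. This handles inference from NATs. A modified construction handles model checking, and an embedding transfers bounds between the two formalisms. Our contributions are as follows.

**(1)** We prove the Main Theorem from a single construction (Lemma 3.1). A unary counter records how many moves remain in the evaluation game of a quantified Boolean formula (QBF). A move lowers the counter, so a model is minimal exactly when the player to move has no winning move. This condition is the same for both players, and hence every step of the construction is the same. The only completeness results we assume are those for QBFs.

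**(2)** The hard instances are very restricted. A single propositional formula is circumscribed repeatedly, with no connectives between the steps. Each step minimizes one atom, and each atom is minimized or floating in at most one step.

**(3)** The construction can be made Horn if fixed letters are allowed. Thus the polynomial and coNP upper bounds stated in [2] for such Horn NATs fail, unless PSPACE equals P or coNP, respectively. We give the correct bounds.

Section 2 fixes notation. Sections 3 and 4 prove the Main Theorem for $\mathcal L_{\rm CIRC}$ and for NATs. Section 5, which that proof does not need, treats Horn NATs. Section 6 compares the argument with earlier work, and Section 7 concludes. All references to [2] are to its arXiv version; we have not examined the journal text.

## 2 Preliminaries

An *interpretation* is a subset of a finite set $At$ of atoms, also called letters. We write $\mathbf 1$ for the interpretation in which all atoms are true.

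For disjoint $P,Z\subseteq At$, we write $N<_{P;Z}M$ if $N\cap P\subsetneq M\cap P$ and $N$ agrees with $M$ outside $P\cup Z$. The atoms in $P$ are *minimized*, those in $Z$ *float*, and the others are *fixed*. A model $M$ of $\varphi$ is *$(P;Z)$-minimal* if no $N<_{P;Z}M$ satisfies $\varphi$.

*Model checking* asks whether a given interpretation satisfies a given formula or theory. *Inference* asks whether all models of the formula or theory satisfy a given query.

### 2.1 Complexity classes

Completeness refers to polynomial-time many-one reductions. The class $\Theta^P_{k+1}$, written $\Delta^P_{k+1}[O(\log n)]$ in [2], is polynomial time with logarithmically many calls to a $\Sigma^P_k$ oracle. For $k\geq1$, both $\Sigma^P_k$ and $\Pi^P_k$ are closed under conjunctions of polynomially many instances, and $\Sigma^P_k$ is closed under guessing polynomially many bits.

Let $\psi$ be a propositional formula over disjoint sets of atoms $X_1,\dots,X_n,Y$. Put
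$$\theta_0=\psi,\qquad \theta_i=\neg\exists X_i\,\theta_{i-1}\quad(1\le i\le n).$$
Moving the negations inward turns $\theta_n$ into a prenex QBF with prefix $\forall X_n\exists X_{n-1}\cdots$ and matrix $\psi$ or $\neg\psi$. The standard completeness results for QBFs [11, 13] therefore read as follows.

* **(Q1)** For $Y=\emptyset$ and fixed $n\ge1$, deciding whether $\theta_n$ is true is $\Pi^P_n$-complete.
* **(Q2)** For fixed $n\ge0$, deciding whether $\exists Y\theta_n$ is true is $\Sigma^P_{n+1}$-complete.

Both problems are PSPACE-complete when $n$ is part of the input.

## 3 Language $\mathcal L_{\rm CIRC}$

**Definition 3.1.** The language $\mathcal L_{\rm CIRC}$ is generated from $At$ by the Boolean connectives and by forming *circumscriptive atoms* $\mathrm{CIRC}(\varphi;P;Z)$, where $\varphi\in\mathcal L_{\rm CIRC}$ and $P,Z\subseteq At$ are disjoint. The models of $\mathrm{CIRC}(\varphi;P;Z)$ are the $(P;Z)$-minimal models of $\varphi$. The *nesting depth* of a formula is the largest number of CIRC operators on a branch of its syntax tree.

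### 3.1 Encoding quantifiers

Given $\psi,X_1,\dots,X_n,Y$ with $n\ge1$, take fresh atoms $U=\{u_1,\dots,u_n\}$ and define
$$\varphi_0=(u_1\lor\psi)\land\bigwedge_{i=1}^{n-1}(u_{i+1}\to u_i),\qquad \varphi_i=\mathrm{CIRC}(\varphi_{i-1};u_i;X_i)\quad(1\le i\le n).$$
The formula $\varphi_n$ has depth $n$ and is computable in polynomial time.

Say that $M$ has *level* $h\in\{0,\dots,n\}$ if $M\cap U=\{u_1,\dots,u_h\}$. Every model of $\varphi_0$, and hence of any $\varphi_i$, has a level. Informally, $h$ moves remain, and $\theta_h$ says that the player to move loses.

**Lemma 3.1.** *Let $0\le i\le n$, and let $M$ have level $h$. Then $M\models\varphi_i$ if and only if $h>i$ or $M\models\theta_h$.*

*Proof.* We use induction on $i$. For $i=0$, the statement is the conjunct $u_1\lor\psi$. Let $i\ge1$.

Suppose $h\ne i$. Either $u_i$ is false in $M$, or making it false violates $u_{i+1}\to u_i$. In both cases no model of $\varphi_{i-1}$ lies below $M$ in the order $<_{u_i;X_i}$. So $M\models\varphi_i$ iff $M\models\varphi_{i-1}$. Since $h>i$ iff $h>i-1$, the induction hypothesis gives the claim.

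Suppose $h=i$. Then $M\models\varphi_{i-1}$ by the induction hypothesis. The interpretations below $M$ are obtained by making $u_i$ false and choosing any values for $X_i$. They have level $i-1$, so they satisfy $\varphi_{i-1}$ iff they satisfy $\theta_{i-1}$. Thus $M$ is minimal iff it satisfies $\neg\exists X_i\theta_{i-1}$, which is $\theta_i$. $\Box$

A model of $\varphi_n$ contains $u_n$ exactly if its level is $n$. Taking $i=h=n$, we obtain:

**Corollary 3.2.**
*(a) If $Y=\emptyset$, then $\mathbf 1\models\varphi_n$ iff $\theta_n$ is true.*
*(b) The formula $\varphi_n\land u_n$ is satisfiable, that is, $\varphi_n\not\models\neg u_n$, iff $\exists Y\theta_n$ is true.*

### 3.2 Complexity results

**Theorem 3.3.** *In $\mathcal L_{\rm CIRC}$, model checking is PSPACE-complete. For depth at most a constant $k\ge1$, it is (i) $\Pi^P_k$-complete for circumscriptive atoms and (ii) $\Theta^P_{k+1}$-complete for arbitrary formulas.*

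*Proof. Membership.* Evaluating the definition recursively stores one interpretation per recursive call, so it takes polynomial space.

For (i), use induction on $k$. To refute $M\models\mathrm{CIRC}(\chi;P;Z)$, guess $N$ and check that either $M\not\models\chi$, or $N<_{P;Z}M$ and $N\models\chi$. Here $\chi$ is a Boolean combination of letters and of circumscriptive atoms of depth below $k$. So the check takes polynomial time with a $\Sigma^P_{k-1}$ oracle, and needs no oracle if $k=1$.

For (ii), we use the standard counting argument [6, 12]. Consider the outermost circumscriptive atoms of the formula. By (i), "at least $t$ of them are false in $M$" is a $\Sigma^P_k$ question. Binary search therefore finds the exact number $t$ of false ones with logarithmically many queries. One more $\Sigma^P_k$ query asks whether there are $t$ of them, all false in $M$, such that the formula evaluates to true when these are set to false and the others to true.

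*Hardness.* Corollary 3.2(a) and (Q1) give PSPACE-hardness and hardness in (i).

For (ii), take a $\Theta^P_{k+1}$ machine and an input. By (Q1), we may assume that every query asks whether some sentence $\theta_k$ is true. Simulate the machine, within its time and query bounds, on each of the polynomially many sequences of oracle answers. The input is accepted iff, for some accepting run, all answers are correct. This condition is a polynomial-size Boolean combination of sentences $\theta_k$. Replace each sentence by its formula $\varphi_k$. The result has depth at most $k$, and by Corollary 3.2(a) it holds in $\mathbf 1$ iff the input is accepted. $\Box$

**Theorem 3.4.** *In $\mathcal L_{\rm CIRC}$, satisfiability and inference are PSPACE-complete. If the formula and the query have depth at most a constant $k\ge0$, these problems are $\Sigma^P_{k+1}$-complete and $\Pi^P_{k+1}$-complete, respectively. Inference is hard for literal queries.*

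*Proof.* For membership, guess a model or countermodel and check it by Theorem 3.3, or directly if $k=0$. Hardness follows from Corollary 3.2(b) and (Q2), with $n=k$ or with $n$ unbounded. For $k=0$, use instead $\psi\land u$ and the query $\neg u$, where $u$ is fresh. $\Box$

## 4 Nested Abnormality Theories (NATs)

Now let $At$ contain a distinguished set $Ab$ of *abnormality letters*.

**Definition 4.1.** A *block* has the form $B=\{C:E_1,\dots,E_m\}$, where $C\subseteq At\setminus Ab$ and each $E_j$ is a propositional formula or a block. The *body* of $B$ is the conjunction of the $E_j$. We have $M\models B$ iff some $M^*$ that agrees with $M$ outside $Ab$ is an $(Ab;C)$-minimal model of the body. Such an $M^*$ is a *witness* for $M$.

A block without subblocks has *depth* 0. The depth of any other block is one more than the largest depth of its subblocks. A *NAT* is a finite list of blocks, read as their conjunction. Its depth is the largest depth of these blocks, and its queries are propositional formulas.

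The truth of a block in $M$ does not depend on $M\cap Ab$. Hence an abnormality letter that occurs in none of the propositional formulas $E_j$ is irrelevant to the body. It is false in every witness and can be ignored.

### 4.1 Encoding quantifiers by blocks

Take $U,X_1,\dots,X_n,Y$ outside $Ab$, and let $ab\in Ab$. Define
$$B_0=\varphi_0,\qquad B_i=\{X_i,u_i:\ B_{i-1},\ u_i\leftrightarrow ab\}\quad(1\le i\le n).$$
For $i\geq1$, the block $B_i$ has depth $i-1$. In its body, $ab$ is a copy of $u_i$ on which $B_{i-1}$ does not depend. Minimizing $ab$ is therefore the same as minimizing $u_i$ with $X_i$ floating. By induction,
$$B_i\text{ and }\varphi_i\text{ have the same models.}\tag{1}$$

In model checking, the choice of a witness supplies one more quantifier. To use it, we store an assignment to $Y$ in pairs of fresh abnormality letters $a_y,b_y$, following an idea of [2]. Only the outermost block changes:
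$$\widehat B=\Big\{X_n,Y,u_n:\ B_{n-1},\ \ u_n\leftrightarrow ab,\ \ \bigwedge_{y\in Y}(a_y\leftrightarrow\neg b_y),\ \ u_n\lor\bigwedge_{y\in Y}(y\leftrightarrow a_y)\Big\}.$$

**Lemma 4.1.** *$\mathbf 1\models\widehat B$ if and only if $\exists Y\theta_n$ is true.*

*Proof.* Since $\mathbf 1$ has level $n$, it satisfies $B_{n-1}$ by (1) and Lemma 3.1. So the models of the body that agree with $\mathbf 1$ outside $Ab$ correspond to the assignments $\nu$ to $Y$. In the model $M_\nu$, the letter $ab$ is true, $a_y$ has the value $\nu(y)$, and $b_y$ has the opposite value.

A model of the body below $M_\nu$ must keep one letter of every pair, so it must drop $ab$. It then has $u_n$ false and assigns $\nu$ to $Y$. Conversely, these values, together with any values for $X_n$, give an interpretation below $M_\nu$ that satisfies the last three formulas of the body. This interpretation has level $n-1$, so it satisfies $B_{n-1}$ iff it satisfies $\theta_{n-1}$. Thus $M_\nu$ is a witness iff $\nu$ satisfies $\neg\exists X_n\theta_{n-1}$, which is $\theta_n$. $\Box$

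### 4.2 Complexity of NATs

**Theorem 4.2.** *For NATs, model checking, satisfiability and inference are PSPACE-complete. For depth at most a constant $k\ge0$, the first two problems are $\Sigma^P_{k+2}$-complete and the third is $\Pi^P_{k+2}$-complete. Inference is hard for literal queries.*

*Proof. Membership.* Recursive evaluation of Definition 4.1 stores two interpretations per call, so it takes polynomial space.

We show by induction on $k$ that model checking for a block of depth at most $k$ is in $\Sigma^P_{k+2}$. Model checking for its body is in $\Sigma^P_{k+1}$, trivially if $k=0$ and by the induction hypothesis otherwise. Hence it is also in $\Sigma^P_{k+1}$ to decide whether the body has a model below a given $M^*$. We can thus guess a witness $M^*$ and verify it with two $\Sigma^P_{k+1}$ queries.

The bounds extend to lists of blocks by conjunction. They extend to satisfiability and non-inference by guessing a model.

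*Hardness.* We reduce from (Q2), with $n=k+1$ or with $n$ unbounded. By Lemma 4.1, (1) and Corollary 3.2(b), the truth of $\exists Y\theta_n$ is equivalent to each of the following:

* $\mathbf 1\models\widehat B$;
* the NAT consisting of $B_n$ and $\{\,:u_n\}$ is satisfiable;
* $B_n\not\models\neg u_n$.

All three NATs have depth $n-1$ and are computable in polynomial time. $\Box$

Theorems 3.3, 3.4 and 4.2 together prove the Main Theorem.

## 5 Horn NATs

A NAT is *Horn* if all propositional formulas in it are conjunctions of Horn clauses. Theorems 5.7 and 5.8 of [2] state that model checking for Horn NATs is polynomial and that inference is coNP-complete, even with fixed letters. Their upper bounds rest on Lemma 5.6 of [2]. That lemma asserts that, when testing $M$, one may force the fixed letters of every block to their values in $M$. However, a letter that is fixed in an inner block may float in an outer one.

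**Example 5.1.** In $\{q:\ q\to ab,\ \{\,:q\to q\}\}$, the inner block is valid, so the outer block is equivalent to $\neg q$. Forcing $q$ in the inner block to its value in $M=\{q\}$ makes the outer block equivalent to $q$. Thus $M$ is wrongly accepted. $\Box$

**Theorem 5.1.** *For Horn NATs in which fixed letters are allowed, model checking, satisfiability and inference are PSPACE-complete. For depth at most a constant $k\ge1$, they are complete for $\Pi^P_k$, $\Sigma^P_{k+1}$ and $\Pi^P_{k+1}$, respectively.*

*Proof. Membership.* Theorem 4.2 gives the PSPACE bound. Given a Horn block and $M$, substitute the values of $M$ outside $Ab$ into the block's own propositional formulas. If the resulting Horn formula is unsatisfiable, there is no witness. Otherwise its least model, which is computable in polynomial time, gives the only possible witness $M^*$, because subblocks do not depend on $Ab$.

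At depth 0, minimality of $M^*$ takes one Horn satisfiability test for each $a\in M^*\cap Ab$. In this test, the fixed letters keep their values, and $a$ and all of $Ab\setminus M^*$ are set to false. So model checking is polynomial.

At depth at most $k$, where $k\ge1$, we refute $M^*$ by guessing a smaller interpretation, as in Theorem 3.3(i). By induction, the body can be evaluated with a $\Sigma^P_{k-1}$ oracle. So model checking is in $\Pi^P_k$. Guessing $M$ gives the other two bounds.

*Hardness.* We may take $\psi$ in CNF, by adding to $X_1$ letters that name its subformulas. The only non-Horn part of $B_n$ is $u_1\lor\psi$. Write it as a conjunction of clauses $c=(\bigwedge R_c\to\bigvee S_c)$, where $R_c,S_c$ are sets of atoms and $u_1\in S_c$. For each $c$, take a fresh letter $p_c\notin Ab$ and the Horn block
$$D_c=\Big\{p_c:\ \bigwedge_{s\in S_c}(s\to p_c),\ \ p_c\to ab\Big\}.$$
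The letters of $S_c$ are fixed in $D_c$. If one of them is true, then $p_c$ must be true. Otherwise, minimizing $ab$ makes $p_c$ false. So $D_c$ is equivalent to $p_c\leftrightarrow\bigvee S_c$. Let $\delta$ be the conjunction of these equivalences.

In $B_0$, replace each clause $c$ by $D_c$ and the Horn clause $\bigwedge R_c\to p_c$. Let all $p_c$ float in $B_1,\dots,B_n$. Call the results $B'_0,\dots,B'_n$, where $B'_0$ is a list of formulas and blocks. Then $B'_0$ is equivalent to $B_0\land\delta$.

Every interpretation can be made to satisfy $\delta$ by changing only the letters $p_c$. These float and occur in no $B_i$, so adding $\delta$ changes no minimality test. By induction, $B'_i$ is equivalent to $B_i\land\delta$ for all $i$. Moreover, $\mathbf 1\models\delta$.

Both parts of Corollary 3.2 therefore hold with $B'_n$ in place of $\varphi_n$. Since $B'_n$ is a Horn block of depth at most $n$, the lower bounds follow from (Q1) and (Q2). For satisfiability, we again add the block $\{\,:u_n\}$. $\Box$

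The results of [2] on Horn NATs without fixed letters are not affected.

## 6 Comparison to Earlier Work

### 6.1 The original proof

The only earlier proof of the Main Theorem that we know is that of [2]. It has four main components.

* Proposition 4.3 embeds NATs into $\mathcal L_{\rm CIRC}$ by renaming abnormality letters and letting them float. It is proved by an induction in two directions.
* Lemma 4.7 encodes QBFs into inference by alternately minimizing and maximizing one letter, with separate cases for odd and even depth.
* Theorem 4.11 modifies this encoding for model checking. The matrix, the tested model and the claim all depend on parity, and two further lemmas are needed.
* Theorem 3.1 adapts the modified encoding to $\mathcal L_{\rm CIRC}$ through the embedding. It also invokes a completeness result of Wagner [12] for a parity problem.

Lemma 3.1 replaces both encodings. It describes all models at every stage, so it serves model checking and inference alike. The embedding is unnecessary, because the hard formulas can be written directly as blocks and the upper bound for NATs follows from their definition. Wagner's completeness result is not needed either.

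### 6.2 Borrowed ideas

The disjunction $u\lor\psi$ with $u$ minimized is the starting point of [2], which refers to Eiter and Gottlob [4] for it. Minimizing an ordinary letter through an abnormality letter is due to Lifschitz [8]. Freezing a value with two complementary minimized letters is due to de Kleer and Konolige [3]. Lemma 4.1 simplifies the way such pairs are guessed and copied in Theorem 4.11 of [2].

The upper bounds for $\mathcal L_{\rm CIRC}$ are essentially those of [2], as is the use of least models to find witnesses of Horn blocks. The two arguments about logarithmically many queries are standard [1, 6, 12], and backward induction in games is classical.

There is also related work on other formalisms. Eiter and Gottlob [5] obtained PSPACE-completeness for nested counterfactuals with negation, another form of iterated minimization. Liberatore [7] proposed simplifying hardness proofs by adding one quantifier at a time. Saffidine and Herzig [10] obtained the analogous classification by depth for non-prenex QBFs.

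What we add is the unary counter. It confines the $i$th circumscription to the models of level $i$, where minimality means exactly $\neg\exists X_i$.

## 7 Conclusion

One induction on a repeatedly circumscribed formula yields the lower bounds for both $\mathcal L_{\rm CIRC}$ and NATs. It also shows how little is needed for hardness. Section 7.1 of [2] explains the gap between prioritized and nested circumscription by the possibility that a minimized letter floats at a later step. This never happens in $\varphi_n$. It is enough that letters are fixed in the inner steps and become minimized or floating in an outer one.
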